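# Fully Dynamic Maximal b-Matching in Polylogarithmic Amortised Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let every node v of a simple n-node graph have a fixed positive integer capacity b_v. A b-matching is a set of edges in which every node v has degree at most b_v, and it is maximal if no edge can be added to it. For unit capacities, Baswana, Gupta and Sen [FOCS 2011] and Solomon [FOCS 2016] maintain a maximal solution under edge insertions and deletions in logarithmic and constant amortised time. Bhattacharya, Gupta and Mohan [ESA 2017] extended this framework to arbitrary capacities, but lost maximality. Their algorithm may leave out an edge once one endpoint has used a (1 − ε) fraction of its capacity.

We remove this slack. Our randomised algorithm maintains an exactly maximal b-matching, for arbitrary fixed capacities, in O(log¹⁰ n) expected amortised update time against an oblivious adversary, after near-linear initialisation. To our knowledge, the previous bounds for this problem were all polynomial in the capacities or in the size of the graph.

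## 1 Introduction

Maximal matching is one of the basic problems in dynamic graph algorithms. Following Onak and Rubinfeld [13], Baswana, Gupta and Sen [2] solved it in O(log n) amortised update time against an oblivious adversary. Solomon [14] reduced the time to O(1). Assadi and Solomon [1] obtained O(r²) for hypergraphs of rank r, and stressed how different exact maximality is from its approximate versions.

We study the capacitated problem. Call a node v *saturated* by a b-matching M if exactly b_v edges of M are incident on it. Then M is maximal iff every edge outside M has a saturated endpoint. Bhattacharya, Henzinger and Italiano [5] maintained an O(1)-approximate maximum b-matching in O(log³ n) amortised time. Bhattacharya, Gupta and Mohan [4] obtained the ratio 2 + ε in O(1/ε⁴) expected amortised time. Their solution is *almost maximal*: every edge outside it has an endpoint v with at least (1 − ε)b_v matched edges. Later work treats applications to edge colouring [7], submodular objectives [8], and practical algorithms for weighted instances [6].

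None of this gives a polylogarithmic bound for exact maximality. Let β be the largest capacity.

- Taking ε < 1/β in [4] gives update time O(β⁴).
- Replacing each edge e = (u, v) by the hyperedges {e, (u, i), (v, i′)}, for i ≤ b_u and i′ ≤ b_v, and applying [1] gives O(β²).
- The orientation technique of Neiman and Solomon [12] gives O(√m) on graphs with m edges.

In a dense graph with large capacities, none of these beats scanning all the neighbours of a node.

Nor can we expect to complete an almost maximal solution as a black box. View a Boolean matrix as a bipartite graph. Give each row and column capacity ⌈1/ε⌉ and that many pendant edges. The pendant edges form an almost maximal b-matching, even after we delete one of them at each of some selected rows and columns. A maximal completion then uses a matrix edge iff the selected submatrix is nonzero. Under the OMv conjecture [9], maintaining such a completion needs n^{1−o(1)} amortised time.

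**Our result.** We maintain an explicit maximal b-matching in an initially empty simple graph with arbitrary fixed capacities. Any sequence of t updates chosen by an oblivious adversary takes O((n + t) log¹⁰ n) expected total time (Theorem 5). The solution is maximal after every update with certainty. The time bound is independent of the capacities. It is larger than the constant in [4], and we have not tried to optimise the exponent.

**Our technique.** For unit capacities, a node of high degree is protected by a random matched edge, which the adversary is unlikely to delete. This protection disappears when b_v is a constant fraction of the degree of v, since a constant fraction of the deletions at v then hit matched edges. The algorithm of [4] waits until εb_v such deletions have accumulated. We must answer every one of them. We use three ideas.

The first is to protect nodes with edges that are already matched. We take a few matched edges at v out of the solution, call them *loans*, and saturate v using other edges. When v later loses an edge, it takes back a loan, without any search. This passes a unit change of capacity to the other endpoint. We arrange the loans in O(log n) levels, so that such a change only moves to deeper levels and never multiplies.

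Second, loans need a supply of matched edges wherever the graph is dense. We divide the edges into random classes of geometrically increasing size, and process them in a sequence of *stages*. Each stage supplies the next with matched edges among the nodes that may still have room. A stage passes on O(log² n) changes for each change that it receives, and this factor does not depend on the growth rate of the classes. We can therefore let the classes grow faster than the changes do.

Third, we search lazily. An unmatched edge is held by a saturated endpoint, and is handed to the other endpoint only when necessary. Many hand-overs within a time interval mean that the nodes which did work in that interval induce a dense subgraph. Such a subgraph contains many of the supplied edges, and the loans make this rare.

Several ingredients have earlier sources. The use of levels goes back to [13, 2]. The union bound over induced subgraphs of an edge sample is the filtering argument of Lattanzi et al. [11], and sampling at increasing rates underlies the dynamic random greedy algorithm of Behnezhad et al. [3]. Our lazy search is close to the flipping game of Kaplan and Solomon [10]. We count alternations over dyadic intervals in the manner of Wilber [15].

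## 2 Our Dynamic Algorithm for Maximal b-Matching

We describe the algorithm for at most T updates to an initially empty graph, where T is known and n ≤ T ≤ n². Section 3 removes this restriction. Every insertion creates a new edge, even if the same pair of nodes was joined before. We assume that n is sufficiently large.

Let λ = ⌈log₂ n⌉. We set

σ = 1/(κ₁λ³), K = κ₂λ², m_k = 0.95^{k−1}·T,

where first κ₁ and then κ₂ is chosen to be a sufficiently large constant. Let L = O(λ) be the largest k with m_k ≥ 1.

Each inserted edge independently gets a *class* j ∈ {1, …, J} with probability p_j, where p_{j+1} = Kp_j and Σ p_j = 1. We take the largest J for which p₁T ≥ λ. Thus J = O(λ) and p₁T ≤ (K + 1)λ.

**Stages.** The algorithm has J stages. We omit the index j when the stage is clear. The input of a stage consists of a set B of *base edges*, a set of *ordinary edges*, and an integer *spare capacity* s(v) ≥ 0 for every node. The stage may use c(v) = s(v) + deg_B(v) edges at v, so it always has room for all its base edges. It maintains the following.

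- Every node is *open* or *closed*, and cnt(v) counts how often v has been reopened. An ordinary edge is *inner* if both endpoints are open, and *outer* otherwise.
- A node may hold a *role* at a level k ∈ {1, …, L}. The role is either *guard* or *anchor*.
- Some base edges are *loans*. A loan has a level k ∈ {1, …, L}. One endpoint is its *owner*, and the other is its *far end*. Unless the owner is a level-k guard, the loan also has a *copy*, which is treated as an ordinary edge.
- Some ordinary edges are *chosen*. The set X of chosen edges is partitioned into levels X₁, …, X_{L+1}.

Let own_k(v) and far_k(v) count the level-k loans with owner v and with far end v, respectively. Put far₀ = own_{L+1} = 0, and define

g₀(v) = s(v),  g_{k+1}(v) = g_k(v) + far_k(v) + own_{k+1}(v) − deg_{X_{k+1}}(v).  (1)

We write f = g_{L+1}. Thus f(v) is what remains of c(v) after we subtract the chosen edges and the base edges that are not loans.

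A base edge is *shielded at level k* if an endpoint holds a role at level k. In the last stage we use a stricter rule: either one endpoint is a level-k guard, or both endpoints are level-k anchors. Let H₁ = B. Let H_{k+1} consist of the edges of H_k that are neither level-k loans nor shielded at level k.

Each stage j < J has an independent fair coin for every edge and every pair of counter values. *The coin of* an inner edge e = (u, v) is the one indexed by (e, cnt(u), cnt(v)). Coins are tossed when first needed. In stage J all coins show heads.

The stages are linked as follows. Stage 1 has s(v) = b_v and no base edges. The class-j edges are ordinary edges of stage j. In addition, each stage j < J passes to stage j + 1:

- its chosen inner edges, as base edges;
- its other inner edges, as ordinary edges;
- the values f(v), as spare capacities.

Initially, in every stage, all nodes are open and s(v) = b_v. Every stage maintains three invariants.

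**Invariant 1.** Every node has f(v) ≥ 0, with equality if v is closed. An inner edge is chosen iff its coin shows heads.

**Invariant 2.** We have g_k(v) ≥ 0 for all v and all k ≤ L. A level-k guard v is closed, has g_k(v) = far_k(v) = 0, and has no incident loan or chosen edge of level greater than k. In particular f(v) = 0.

**Invariant 3.** We have |H_k| ≤ m_k for all k ≤ L + 1. In particular H_{L+1} is empty.

For j < J, let M_j consist of the chosen outer edges of stage j and its base edges that are not loans. Define M_J in the same way, but with all chosen edges. The algorithm outputs M = M₁ ∪ … ∪ M_J.

**Theorem 4.** If Invariants 1 and 2 hold in every stage, then M is a maximal b-matching.

*Proof.* An edge of M_j is not passed on, so the sets M_j are disjoint. Put c_{J+1} = f_J. The linking rules give c₁(v) = b_v and c_{j+1}(v) = c_j(v) − deg_{M_j}(v). Since c_{J+1} ≥ 0, the set M is a b-matching. If v is closed in stage j, then c_{j+1}(v) = 0, so v is saturated.

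Take an edge e ∉ M, and let j be the last stage in which it appears. It is not inner there, since it would then be passed on or lie in M_J. So it is an outer edge or a loan owned by a guard. In both cases it has a closed endpoint. ∎

**Theorem 5.** There is a randomised algorithm that maintains a maximal b-matching in an initially empty simple n-node graph with arbitrary fixed positive integer capacities. On every sequence of t edge insertions and deletions fixed in advance, its expected total time is O((n + t) log¹⁰ n).

### 2.1 Handling the insertion/deletion of an edge

A stage receives *requests*. A request inserts or deletes a base or ordinary edge, changes some s(v) by one, or *shuts* a node v with c(v) = 0. An update to a class-j edge is a request to stage j.

A stage forwards every change to its inner edges at once, and waits until the next stage has handled it. At the end of each request, it also brings the spare capacities of the next stage up to date, in unit steps. No stage affects an earlier one.

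**Data structures.** Every outer edge is *watched* by one closed endpoint. In stage J only the unchosen outer edges have watchers, and inner edges are not listed separately. When an edge comes to need a watcher, we give it to any closed endpoint.

Each node keeps lists of its inner edges, and of the chosen and the unchosen edges that it watches. For each level k it keeps lists of its loans, its edges in X_k, and its edges in H_k ∖ H_{k+1}. Each level keeps the corresponding global lists and a list of its roles. We also list H_{L+1}. All lists store their sizes.

**A request.** Figure 1 shows the procedure. A new ordinary edge is put into X₁, unless it is inner and its coin shows tails. A deleted ordinary edge is removed from X if it was chosen. Deleting a base edge that is a loan counts as up to two *changes*: we first delete its copy, if any, and then the edge itself. Every other request, apart from shutting, is a single change.

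Each level is *built* or *unbuilt*, and initially all are built. A built level k is *overfull* if |H_{k+1}| > m_{k+1}.

```
01. If the request shuts v, Then call CLOSE(v) if v is open.
02. Else apply each change, and call SWEEP after each one.
03. Call SETTLE.
04. While some level is unbuilt or overfull
05.     Call BUILD(k) for the smallest such level k.
```
**Figure 1** Handling a request.

Outside the first step of BUILD, a role ends only when its holder *resigns*. When v resigns at level k, we scan its edges in H_k ∖ H_{k+1}. Those that now belong to H_{k+1} are moved down to their new levels.

#### 2.1.1 The subroutine SWEEP

This subroutine restores Invariant 2, in one round per level.

```
01. For k = 1, ..., L
02.     While some node v has g_k(v) < 0
03.         Pick an edge (v, w) in X_k.
04.         If v or w is a level-k guard, Then remove the edge from X.
05.         Else move the edge to X_{k+1}.
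06.         If j = J and v is a level-k anchor, Then v resigns at level k.
07.     While some level-k guard v has g_k(v) > 0
08.         If v owns a level-k loan, Then recall it (it ceases to be a loan).
09.         Else v resigns at level k.
```
**Figure 2** SWEEP.

**Lemma 6.** If Invariant 2 held before a change, then SWEEP restores it. Each While loop makes at most two iterations per round. At the start of round k, the vector g_k is within ℓ₁-distance 2 of its value before the change.

*Proof.* In round k we have g_{k−1} ≥ 0, so by (1) the edge in line 03 exists. The round leaves g₀, …, g_{k−1} unchanged. It ends with g_k ≥ 0, with equality at the remaining level-k guards. Line 05 never moves an edge past the level of an incident guard. Hence Invariant 2 holds at the end.

Let δ_k be the current g_k minus its value before the change. Let i be the first index for which the change made δ_i nonzero. Earlier rounds do nothing, and if there is no such i ≤ L we are done. At the start of round i we have ‖δ_i‖₁ ≤ 2. We claim that throughout each round k ≥ i,

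‖δ_{k+1}‖₁ ≤ 2 and δ_k ≥ δ_{k+1}, with equality at the level-k guards.

At the start of the round δ_{k+1} = δ_k, and the claim holds by induction. The one exception is a change that deleted a level-k loan. Then δ_k is −1 at the owner, δ_{k+1} is −1 at both endpoints, and the far end is not a level-k guard. So the claim holds again. Each step preserves it.

- Line 05 leaves δ_{k+1} unchanged, and raises δ_k at two nodes that are not level-k guards.
- Line 04 raises both vectors by one at v and w. Beforehand δ_{k+1}(v) ≤ δ_k(v) < 0, so ‖δ_{k+1}‖₁ does not grow.
- Line 08 lowers both vectors at v, and lowers δ_{k+1} at the far end. Beforehand δ_{k+1}(v) = g_k(v) > 0, so again the norm does not grow.

Every iteration of the first loop reduces the negative part of g_k, which starts at no more than 2. Every iteration of the second reduces the sum of g_k over the level-k guards, which is at most ‖δ_{k+1}‖₁ ≤ 2. ∎

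An edge removed in line 04 has a closed endpoint. So SWEEP never changes which inner edges are chosen.

#### 2.1.2 The subroutine SETTLE

This subroutine restores Invariant 1. A *hand-over* makes the other endpoint of an edge its watcher.

```
SETTLE
01. While some node v has f(v) < 0
02.     Call CLOSE(v) if v is open. Remove from X an edge of X_{L+1} at v.
03. While some closed node v has f(v) > 0, call FILL(v).

FILL(v)
04. While f(v) > 0 and v watches an unchosen edge (v, u)
05.     If u is open and f(u) > 0, Then add (v, u) to X_{L+1}.
06.     Else call CLOSE(u) if u is open, and hand (v, u) over to u.
07. If f(v) > 0, Then call OPEN(v).
```
**Figure 3** SETTLE and FILL.

In stage J, the calls OPEN(v) and CLOSE(v) only change the status of v. In a stage j < J they work as follows.

**OPEN(v)** marks v open and increments cnt(v). It then scans the edges (v, u) watched by v, all of which are chosen. If u is closed, the edge is handed over to u. Otherwise the edge becomes inner. It is removed from X if its coin shows tails, and in either case it is passed to the next stage.

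**CLOSE(v)** begins with v resigning all its anchor roles. It withdraws the inner edges at v from the next stage, and v becomes their watcher. It lowers the spare capacity of v in the next stage to zero, and shuts v there. Finally it marks v closed.

A node is *active* in a stage at the moment when that stage starts a call to FILL, OPEN or CLOSE on it.

**Lemma 7.** Suppose that Invariant 2 and the condition on coins hold when SETTLE starts. Let μ = Σ_v max(−f(v), 0) + Σ_{v closed} max(f(v), 0). Then SETTLE restores Invariant 1, preserves Invariant 2, and decreases no g_k with k ≤ L. Line 02 removes at most μ edges, line 05 adds at most 2μ edges, and FILL is called at most 2μ times. Every node is active at most four times, and no guard is active.

*Proof.* The edge in line 02 exists by (1), since g_L ≥ 0. Each removal reduces the negative part of f and adds at most one to f at another node. So there are at most μ removals, and afterwards the sum of f over the closed nodes is at most 2μ.

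In the second loop, f never increases at a closed node, and a node is closed only when its value is zero. Each addition in line 05 reduces the above sum, and so does each call to FILL. Hence each node is filled at most once, opened at most once, and closed at most once in each loop. An ordinary edge between a closed node v and an open node has v as its watcher, if it has one. So OPEN(v) preserves the condition on coins.

A guard is closed, has f = 0, and has no edge in X_{L+1}. It is therefore never active and gains or loses no chosen edge. The sets X₁, …, X_L change only when OPEN removes an edge between two open nodes. ∎

**Property 8.** A node that is active in stage j + 1 is open in stage j at that moment.

Indeed, c_{j+1}(v) is positive only while v is open in stage j, and FILL and OPEN need c_{j+1}(v) ≥ f_{j+1}(v) > 0. Together with the shutting in CLOSE, this shows that a node open in stage j + 1 is open in stage j. That covers the calls to CLOSE.

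#### 2.1.3 The subroutine BUILD(k)

**Step 1.** *Dissolve* the levels L, L − 1, …, k in this order. Their roles end, their loans cease to be loans, and the copies of these loans are deleted. Mark level k built and the deeper levels unbuilt. Move all edges of X_{k+1}, …, X_{L+1} into X_k.

Let H° be the current set H_k and let h = |H°|. Let D_v be the degree of v in H°, and let q_v = ⌊σD_v/64⌋.

**Step 2.** In a *trial*, each node with D_v ≥ 1 is *awake* with probability 1/2, and each edge is *flagged* with probability σ, all independently. A *candidate* of an awake node is an incident flagged edge of H° whose other endpoint is not awake. An awake node v is *eligible* if it has at least 2q_v candidates. Repeat independent trials until at least h/5 edges of H° have two eligible endpoints.

**Step 3.** Each eligible node v takes q_v candidates as level-k loans, and is their owner. Until Step 5 we leave the term far_k out of (1).

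**Step 4.** While some g_k(v) is negative, move an edge at v from X_k to X_{L+1}. Call SETTLE. Then move all of X_{L+1} into X_k.

**Step 5.** Let in(v) be the current number of inner edges at v. Assign the roles of level k as follows.

- Every eligible closed node becomes a guard.
- An eligible open node v becomes an anchor if j = J or D_v ≤ 140λ(1 + in(v)).

Every eligible open node v then takes q_v further candidates as loans. Restore the term far_k. Give a copy to each level-k loan with an open owner. Put the copy into X_{L+1}, unless it is inner and its coin shows tails.

**Step 6.** Call SETTLE.

**Lemma 9.** Each trial succeeds with probability at least 1/25. BUILD(k) preserves Invariants 1 and 2. After Step 5, each level-k guard v owns q_v level-k loans, and each level-k anchor v has g_k(v) ≥ q_v.

*Proof.* Fix an edge (u, v) ∈ H°, and condition on both endpoints being awake. If q_v = 0, then v is eligible. Otherwise, as the graph is simple, its number of candidates is binomial with mean (D_v − 1)σ/2 ≥ 31q_v. By the Chernoff bound, it falls below 2q_v with probability at most e^{−31/8} < 0.021. So both endpoints are eligible with probability at least 0.958/4 > 0.239. A trial therefore succeeds with probability at least 0.039/0.8 > 1/25.

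By Invariant 2, a guard of a level i < k has no incident loan or chosen edge of level at least k. It also has no edge in H°. So it is unaffected. The moves in Step 4 are possible by (1), and they establish Invariant 2 before SETTLE is called. After Step 4 we have g_k = f ≥ 0, with equality at the closed nodes, and no chosen edge has level greater than k.

Far ends are not awake, and the new copies have open owners. Hence the new guards satisfy Invariant 2. The further loans give g_k(v) ≥ q_v at the anchors. Step 6 restores Invariant 1. ∎

Invariant 3 holds when the loop in Figure 1 ends. The next lemma explains the different shielding rule of the last stage.

**Lemma 10.** In stage J, every ordinary edge between two level-k anchors lies in X₁ ∪ … ∪ X_k.

*Proof.* When the anchors are appointed they are open. So the edge is chosen, and at that moment no chosen edge has level greater than k. An ordinary edge inserted later by a request starts in X₁. A copy created in Step 5 of this build has an endpoint that is not awake. A copy created later comes from an edge of H_{k+1}, which does not join two level-k anchors.

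Both anchors had an edge in H°, so neither is a guard of level at most k. Thus SWEEP does not remove the edge. If SWEEP moves it to X_{k+1}, then one endpoint resigns. In stage J, neither SETTLE nor the build of a deeper level takes this edge out of X₁ ∪ … ∪ X_k. ∎

## 3 Bounding the Amortised Update Time of Our Algorithm

Fix the sequence of at most T updates. For t ≤ t′, let G_{t,t′} be the set of edges that are present before update t and still present after update t′. These sets do not depend on the random choices.

**Epochs.** An *epoch* of level k starts after Step 1 of BUILD(k) and lasts until the level is next dissolved. Each level also has an initial epoch, with h = 0. With an epoch we associate three numbers:

- its initial size h;
- the number a of times that an edge enters H_k during it;
- the sum r of D_v over the nodes v that resign at level k during it.

For a fixed stage, let U be its number of requests, and put

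Q = Σ (h + a + 1), R = Σ r, C = λU + σQ.

The sums range over all epochs of all levels.

**Overview of the analysis.** Section 3.1 defines a *good event*, which has probability at least 1 − 1/n. We prove the following two lemmas in Sections 3.2 and 3.3.

**Lemma 11.** On the good event, stage j has U = O(p_jT), C = O(λ²p_jT) and Q + R = O(λ⁵p_jT). Apart from hand-overs and initialisation, it takes O(λ⁶p_jT) time.

**Lemma 12.** On the good event, there are O(λ¹⁰T) hand-overs in total.

*Proof of Theorem 5.* Divide the updates into runs. A run that starts with m edges initialises the structure in O(nλ²) time. It inserts these edges in their order of arrival, and then serves the next max(n, m) updates. Thus n ≤ T = m + max(n, m) ≤ n², and the whole run is fixed in advance.

By Lemmas 11 and 12, the run takes O(λ¹⁰T) time with probability at least 1 − 1/n. If it exceeds this budget, we restart it with fresh randomness and replay its updates. The expected number of attempts is at most 2, and the values of T sum to O(n + t). By Theorem 4, every completed update leaves a maximal b-matching. ∎

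### 3.1 The good event

Number the trials of each stage consecutively. Regard the flags as drawn in advance for every edge and every trial number. A *test* for a stage j ≥ 2 consists of:

- indices t ≤ t′, and L trial numbers, each at most n⁴;
- a nonempty set Y of nodes;
- for each v ∈ Y, a number x_v ∈ {0, …, n⁴} and a set of levels Λ_v.

The *edges of the test* are the edges (u, v) ∈ G_{t,t′} inside Y with Λ_u ∩ Λ_v = ∅. Such an edge e is a *witness* if it has class j − 1, the coin (e, x_u, x_v) of stage j − 1 shows heads, and e is flagged in none of the L given trials of stage j.

**Lemma 13.** With probability at least 1 − 1/n, all of the following hold. This is the good event.

(a) For every j, at most 5p_jT edges have class j.

(b) For all j, t and every node set W, the number of edges of G_{t,t} inside W with class less than j exceeds the number with class j by at most 6λ|W|.

(c) For all j, t ≤ t′ and disjoint node sets P and Y, if G_{t,t′} has x class-j edges between P and Y, then it has at most (2/p_j)(x + 6λ|P ∪ Y|) edges between them.

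(d) A test for stage j with x witnesses has O((x + λ²|Y|)/p_{j−1}) edges.

(e) For every j < J and every m, the first m coins consulted by OPEN in stage j include at least m/8 − 3λ tails.

(f) In every stage, each of the first n³ calls to BUILD makes O(λ) trials.

*Proof.* Suppose that each element of a fixed set F is marked independently with probability at least p, and let x count the marks. Then E[2^{−x}] ≤ 2^{−p|F|/2}, so

Pr[x ≤ p|F|/2 − z] ≤ 2^{−z}.  (2)

For (a), the number x of class-j edges has E[2^x] ≤ 2^{2p_jT}. It exceeds 5p_jT with probability at most 2^{−3λ}.

For (b), the difference y between the two counts has E[2^y] ≤ 1, since p₁ + … + p_{j−1} ≤ p_j/2. Thus y > 6λ|W| has probability at most n^{−6|W|}. For (c), apply (2) with z = 6λ|P ∪ Y|. In both cases at most n⁵(2n)^w choices involve w ≥ 2 nodes, so a union bound gives failure probability O(n^{−5}).

For (d), the edges of a fixed test are witnesses independently, each with probability at least p_{j−1}(1 − Lσ)/2 ≥ p_{j−1}/4. There are 2^{O(λ²w)} tests with |Y| = w. Apply (2) with z a large multiple of λ²w.

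For (e), OPEN(v) increments cnt(v) before it consults any coin. So each coin that it consults is new and independent of the past. Apply (2) with p = 1/2 and z = m/8 + 3λ, and sum over m. Finally, (f) follows from Lemma 9. ∎

Parts (b), (c) and (d) hold for all node sets and labels simultaneously. We may therefore apply them to sets that depend on the random choices. From now on we assume the good event.

### 3.2 Proof of Lemma 11: Counting the changes in a stage

Fix a stage. The estimates below hold for every prefix of its execution that ends after line 03 or line 05 of Figure 1. They bound the number of builds, so they also show that the loop in Figure 1 terminates.

**Claim 14.** Each of the following is O(C + λ): the number of calls to FILL, OPEN and CLOSE; the number of times that an edge enters or leaves X; the number of times that an edge becomes or ceases to be inner; and the number of requests sent to the next stage.

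*Proof.* A build creates at most Σ 2q_v ≤ σh/16 loans. Together with Lemma 6, this shows that outside SETTLE there are O(C) changes to spare capacities, loans, ordinary edges and membership in X. Each alters f by O(1) in ℓ₁-norm. Moving a chosen edge between levels does not alter f. So the values μ in Lemma 7 sum to O(C). This bounds the calls to FILL and OPEN, and the entries into X. Hence it also bounds the removals from X.

Each closing of a node after its first is preceded by an opening. A node that is ever closed was named in some request, possibly as an endpoint of an edge. So there are O(C) calls to CLOSE.

An edge becomes inner either on being added as an ordinary edge, which happens O(C) times, or during OPEN. In the second case every tail removes an edge from X. By Lemma 13(e), the second case occurs O(C + λ) times. An edge ceases to be inner no more often than it becomes inner.

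The successive values that we assign to the spare capacity of v in the next stage are values of max(f(v), 0). The total variation of f is O(C). This bounds the remaining requests. ∎

**Claim 15.** R = O(λU/σ + λ²(C + λ)).

*Proof.* Fix a level k, and first consider resignations during SWEEP. We use D_v < 64(q_v + 1)/σ.

A guard v resigns only after its q_v loans have been recalled or deleted. By Lemma 6, one change causes at most three recalls, loan deletions and guard resignations at level k in total. An anchor v of stage J resigns only after g_k(v) has fallen by at least q_v + 1, by Lemma 9. Neither SETTLE nor the build of a deeper level decreases g_k. One change decreases g_k on the anchors by at most 2 in total, by Lemma 6. So these resignations contribute O(U/σ) per level.

Every other resignation is that of an anchor v in a stage j < J, during CLOSE(v). Here D_v ≤ 140λ(1 + in(v)). All the in(v) edges cease to be inner between the appointment and the end of this call. For fixed v and k these periods are disjoint. By Claim 14, such resignations contribute O(λ(C + λ)) per level. ∎

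**Claim 16.** In every epoch of level k we have h ≤ m_k. After Step 5 of its build, edges enter H_{k+1} at most a + r times during the epoch, and |H_{k+1}| ≤ 0.9h + a + r throughout. For an initial epoch the same holds from its start.

*Proof.* When BUILD(k) is called with k > 1, level k − 1 is built and not overfull. So h ≤ m_k. For k = 1 we have h ≤ T.

We show that Step 5 leaves at most 0.9h edges of H° in H_{k+1}. At least h/5 edges have two eligible endpoints. In stage J all of these are shielded. In a stage j < J, such an edge is unshielded only if it lies inside the set W of eligible open nodes that did not become anchors.

Suppose that W is nonempty, and let t be the current update. Base edges have class less than j, and all but at most one of them lie in G_{t,t}. Every class-j edge of G_{t,t} inside W is inner. By Lemma 13(b), the number of base edges inside W is at most

1 + ½ Σ_{v∈W} in(v) + 6λ|W| ≤ 7λ Σ_{v∈W} (1 + in(v)) ≤ Σ_{v∈W} D_v/20 ≤ h/10.

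This gives the bound 0.9h.

After Step 5, level k gains no roles or loans, and a recalled loan is shielded by its guard. So an edge enters H_{k+1} at most once during each stay in H_k. An edge that has stayed in H_k since the epoch began does so only when an endpoint resigns. There are at most r such edges, and a other stays. ∎

**Claim 17.** For each level, the sum of a + r over its epochs is at most U + R. Moreover, Q = O(λ(U + R + 1)).

*Proof.* Let A_k and R_k be the sums of a and r over the epochs of level k. We have A₁ ≤ U, and A_{k+1} ≤ A_k + R_k by Claim 16. This proves the first statement.

If level k becomes overfull, then 0.9m_k + a + r > 0.95m_k, so a + r > m_k/20. From that moment until the next build of an overfull level, we build only the levels k, k + 1, …, each at most once. Their values h + 1 sum to at most 2Σ_{i≥k} m_i ≤ 40m_k. We charge this to a + r of the overfull epoch, and sum over all levels. The initial epochs add L. ∎

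*Proof of Lemma 11.* Claims 15 and 17, with C = λU + σQ, give

Q = O(λ²U/σ + λ⁴(U + 1) + λ³σQ),

where the hidden constant is absolute. For κ₁ large, the last term is at most Q/2. Hence

Q + R = O(λ⁵(U + 1)) and C + λ = O(λ²(U + 1)).

These bounds do not involve K. Write U_j for the number of requests to stage j. By Claim 14 and Lemma 13(a), there is a constant κ, independent of κ₂, with

U_j + 1 ≤ 11p_jT + κλ²(U_{j−1} + 1).

For j = 1 the last term is absent. Taking κ₂ ≥ 2κ, induction gives U_j + 1 ≤ 22p_jT.

It remains to bound the time.

- A value g_k(v) is computed in O(λ) time. A call to SWEEP need only examine the O(λ) nodes touched so far, so it takes O(λ³) time, apart from resignations.
- In an epoch of level k, each of the h + a edges is handled O(1) times at that level, apart from trials. This happens on arrival, in the build, when an endpoint resigns, and at dissolution. With the trials and the tests in Figure 1, the cost is O(λ(Q + U)). Lemma 13(f) applies because Q ≤ n³.
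- The level of a chosen edge increases only in SWEEP and in Step 4. Step 4 makes at most two moves per loan dissolved in Step 1, because f ≥ 0 before the build. It need only examine the endpoints of those loans. So levels increase O(C) times, and they decrease O(λC) times in total.
- Claim 14 covers the rest of SETTLE, apart from hand-overs.

The total is O(λ⁶(U + 1)). ∎

In particular, all counters and trial numbers are at most n⁴.

### 3.3 Proof of Lemma 12: Counting the hand-overs

Run one clock for all the stages. After initialisation, it ticks once for each elementary step other than a hand-over. By Lemma 11 there are O(λ⁶T) ticks. Round this number up to a power of two, and let I range over the dyadic intervals of ticks. There are O(λ⁶T) such intervals, and each tick lies in O(λ) of them.

Let t and t′ be the first and last updates that meet I, and put G_I = G_{t,t′}. Let S_j(I) be the set of nodes that are active in stage j during I. A role *lasts through I* if it is held at the start of I and does not end in I. Let F_j(I) consist of the edges of G_I inside S_j(I), except those whose endpoints hold lasting anchor roles at a common level of stage j.

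A guard is never active. In a stage j < J, an anchor is open, so its first activity is a call to CLOSE, which ends its role. Therefore

for j < J, the set F_j(I) contains all edges of G_I inside S_j(I).  (3)

**Claim 18.** Stage j makes at most O(λ⁶T) + Σ_I |F_j(I)| hand-overs.

*Proof.* Date each hand-over by the start of the call to FILL in which it occurs. The dates for one edge are distinct. Consider the maximal periods during which an edge has a watcher. By Claim 14 and Lemma 11 there are O(λ²T) such periods, so we may ignore the first hand-over of each.

Every other hand-over of an edge e follows one made by the opposite endpoint. Let τ < τ′ be the two dates, and assign the later hand-over to the smallest dyadic interval I containing both. The midpoint of I lies between τ and τ′. Hence each I receives at most one hand-over of e. Both endpoints of e lie in S_j(I).

The endpoints cannot be lasting anchors of a common level. That would require j = J, and by Lemma 10 the edge would be chosen throughout the call that starts at τ. It would then have no watcher.

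So either e ∈ F_j(I), or e is inserted or deleted by an update that meets I. The number of such updates is at most one more than the number that start in I. Summed over all I, this is O(λ⁶T). ∎

We now use the loans to bound the sets F_j(I). An *incident* of a base edge e is an event of one of two types.

1. For some k, while e ∈ H_k, an endpoint gains or loses a role at level k, or e becomes a level-k loan.
2. An endpoint is active while e ∈ H_{L+1}.

**Claim 19.** Stage j has O(λ⁵p_jT) incidents.

*Proof.* In an epoch, each of the h + a edges has at most five incidents of type 1 at that level.

During BUILD(k) we have H_{L+1} ⊆ H_k, and SETTLE is called twice. By Lemma 7, this gives at most 16(h + a) incidents of type 2.

During line 03 of Figure 1, every edge of H_{L+1} has entered that set in the current request, by Invariant 3. There are at most U + R such entries, by Claims 16 and 17, and each gives at most eight incidents. A node that is being shut has no base edges.

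The total is O(Q + U + R), and Lemma 11 applies. ∎

**Claim 20.** For j ≥ 2 we have Σ_I |F_j(I)| ≤ Σ_I |F_{j−1}(I)| + O(λ⁸T).

*Proof.* Fix I and put S = S_j(I). Calls to OPEN and CLOSE within one stage never overlap. We split S according to these calls in stage j − 1.

- Z contains the at most two nodes whose call is in progress at the first or last tick of I.
- P contains the other nodes with a call that meets I. Such a call lies wholly inside I.
- Y contains the remaining nodes. By Property 8, they are open in stage j − 1 throughout I, with constant counters.

At most 2|S| edges of F_j(I) touch Z, since the graph is simple. As P ⊆ S_{j−1}(I), the edges inside P lie in F_{j−1}(I) by (3).

Every class-(j − 1) edge of G_I between P and Y becomes or ceases to be inner in stage j − 1 during I. Let α(I) count all such changes in that stage during I. By Lemma 13(c), the number of edges between P and Y is O((α(I) + λ|S|)/p_{j−1}).

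The edges of F_j(I) inside Y are exactly the edges of the following test for stage j. Let x_v be the counter of v in stage j − 1. Let Λ_v be the set of levels at which v is a lasting anchor of stage j. For each level, take its latest successful trial at the start of I, or an arbitrary trial number if there is none.

We show that every witness e has an incident during I. Throughout I, it is an inner edge of stage j − 1 whose coin shows heads. So it is a base edge of stage j throughout I. It is not a loan at the start of I, because it is not flagged in the selected trials. This leaves two cases at the start of I.

**Case 1.** e ∈ H_{L+1}. If e leaves this set during I, there is an incident of type 1. Otherwise the activity of an endpoint is an incident of type 2.

**Case 2.** For some k, the edge e lies in H_k and is shielded at level k. Suppose that it is shielded by a guard, or that j < J. Then the shielding role does not last through I, since its holder is active in I. Otherwise j = J and both endpoints are level-k anchors. These roles do not both last, since Λ_u ∩ Λ_v = ∅ for e = (u, v). In either event, a level-k role of an endpoint ends during I. At the first such moment e is still in H_k, because it can leave H_k only after level k has been dissolved. This is an incident of type 1.

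Let γ(I) count the incidents of stage j during I. Lemma 13(d) and the bounds above give

|F_j(I)| ≤ |F_{j−1}(I)| + O((α(I) + γ(I) + λ²|S_j(I)|)/p_{j−1}).

Each tick lies in O(λ) intervals. By Claims 14 and 19 and Lemma 11, the numerators sum to O(λ⁶p_jT) over all I. The claim follows, since p_j/p_{j−1} = K = O(λ²). ∎

*Proof of Lemma 12.* In stage 1, nodes are active O(λ²p₁T) = O(λ⁵) times in total. So F₁(I) is nonempty for O(λ⁶) intervals, and Σ_I |F₁(I)| = O(λ⁶T). By Claim 20, we have Σ_I |F_j(I)| = O(λ⁹T) for every j ≤ J. Summing the bound of Claim 18 over the O(λ) stages gives O(λ¹⁰T). ∎
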